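# Selective Annotation: Near-Optimal Risk Certificates from Audited Covers

Claude

*Autonomous unpublished manuscript*

This paper asks how small a risk gap can be certified when only $m$ samples of a dataset are annotated. We use the setting of the coverage bound of Wu, Liu, Chen and Fan: the loss is cross-entropy, logits are bounded, and annotation returns a label distribution that is Lipschitz in the embedding. Their bound is linear in the cover radii, and has order at least $m^{-1/d}$ on data filling a $d$-dimensional cube. We add a random audit of the cover and train on a corrected objective. With high probability, the gap is then controlled by the mean radius *times* a Rademacher complexity. For the worst model class with Lipschitz logits, we determine the optimal gap on every dataset, up to polylogarithmic factors in the gap and the budget. It is $O(m^{-2/d})$ on bounded data in dimension $d\ge3$. For ReLU networks with a fixed number $L\ge2$ of hidden layers, unrestricted width and a bounded product of spectral norms, the optimal worst-case gap over unit-diameter datasets in fixed dimension $d\ge3$ is $m^{-5/(2d)+o(1)}$. Both lower bounds hold for all adaptive randomized learners that output a model in the class.

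**Additional Key Words and Phrases:** Selective annotation, Label complexity, Coresets, Control variates

## 1 Introduction

When a model labels most of a dataset, its user needs to know how much accuracy was lost by not annotating everything. Wu et al. [1] bound this loss by the geometry of the annotated set.

**The coverage bound.** Let the label distribution be $\lambda$-Lipschitz. Let every model have logits of norm at most $B$ and a product of spectral norms at most $\Gamma$. Suppose that balls of radii $\delta_i$ around the annotated samples cover all $n$ samples, and that center $i$ represents $w_i$ of them. The main result of [1], its Theorem 3, bounds the risk gap of weighted training on the centers by

$$\frac1n\sum_i w_i\Big[e_i+(\sqrt2\,\Gamma+\lambda B)\delta_i+(\Gamma^2/4+\lambda\Gamma)\delta_i^2\Big],\tag{1}$$

where $e_i\ge0$ depends on the trained model. If the data fill a $d$-dimensional cube, $m$ balls have mean radius $\Omega(m^{-1/d})$. A gap of $\epsilon$ then costs $\Omega(\epsilon^{-d})$ annotations.

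The question is: *what is the smallest gap that $m$ annotations can certify under these assumptions?* Three obstacles arise.

- *Better covers do not suffice.* Every deterministic learner can suffer a first-order gap (Proposition 2).
- *The best model is unknown.* Errors must be controlled over the entire class at once.
- *Datasets are irregular.* They may mix clusters of different sizes and dimensions.

**Audited covers.** We copy the label of each center to the samples that it represents, and annotate a random *audit* sample to correct the copying error. Cross-entropy is affine in the label, so this error enters the risk only through its correlation with the logits. The cover makes the error small, and the audit estimates the correlation. The two gains multiply.

We make the following contributions.

(1) *A product bound* (Theorem 1). For every dataset, cover and class with bounded logits, the gap is controlled by $\lambda$ times the mean radius times the Rademacher complexity of the class.

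(2) *Near-optimality on every dataset* (Theorem 4). For the worst class with Lipschitz logits, one geometric quantity determines the optimal gap, up to polylogarithmic factors in the gap and the budget.

(3) *The exact exponent for ReLU networks* (Theorem 5). At fixed depth $L\ge2$ and unrestricted width, the optimal worst-case exponent in fixed dimension $d\ge3$ is $5/(2d)$.

The table gives worst-case rates over unit-diameter datasets in $\mathbb R^d$, $d\ge3$, with all other parameters fixed.

| Result | Models | Gap | Annotations for gap $\epsilon$ |
|---|---|---|---|
| [1, Theorem 3] | spectrally bounded networks | $m^{-1/d}$ | $\epsilon^{-d}$ |
| Corollary 3 | all Lipschitz logits | $m^{-2/d}$ | $\epsilon^{-d/2}$ |
| Theorem 5 | spectrally bounded ReLU networks, fixed depth | $m^{-5/(2d)+o(1)}$ | $\epsilon^{-2d/5+o(1)}$ |

Unlike (1), our guarantees hold with high probability, and training also evaluates the model on unlabeled samples.

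**Organization.** Section 2 discusses earlier work. Section 3 defines the problem and the procedure. Section 4 states the guarantees, and Section 5 concludes. Full proofs are in the appendices.

## 2 Related Work

We group the closest work into three lines.

**Coverage and coresets.** Sener and Savarese [2] bound the coreset loss by the covering radius. Later variants use the mean distance [3], transport costs [4, 5] or adaptive radii [1]. Axiotis et al. [6] annotate cluster centers and then draw an importance sample, which is the design closest to ours. They estimate the total loss of one fixed model. Our results differ in two ways. (1) They hold uniformly over the class, and hence apply to the trained model. (2) They are of higher order in the radii and have nearly matching lower bounds.

**Control variates.** Approximating a function and sampling its residual is a classical Monte Carlo idea. It also underlies prediction-powered and active inference [7, 8]. Heinrich [9] obtained optimal randomized rates for recovering Sobolev functions in norms of negative smoothness, where the two smoothness orders add. Corollary 3 is an analogue for finite datasets, and its multiscale sum resembles that of Weed and Bach [10]. We claim no novelty for the correction itself. To our knowledge, the annotation rates of Theorems 4 and 5 are new.

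**Spectral norms.** Spectrally normalized generalization bounds involve further matrix norms [11], and spectral control alone is insufficient in high dimension [12]. Our tools for Theorem 5 draw on several ideas. The threshold $3/2$ is the one for boundedness of $g\mapsto|g|$ on Sobolev spaces [13, 14]. Using hyperplane crossings to approximate ReLU-type functions goes back to Matoušek [15], and our iteration is an induction on scales in the spirit of Guth [16]. The lower bound combines a Fourier analysis of ReLU features, as in Bach [17], with a sign-matrix construction similar to that of [12].

## 3 Audited Covers for Selective Annotation

This section fixes the problem (Section 3.1) and describes the procedure (Section 3.2).

### 3.1 The Problem

*Datasets and labels.* The dataset $D$ consists of $n$ points of a Euclidean space. The labels form an unknown $\lambda$-Lipschitz map $\eta:D\to\Delta^C$, where $\Delta^C$ is the probability simplex and $C\ge2$. As in the analysis of [1], annotating $x$ reveals $\eta(x)$, which may be one-hot. Vector norms are Euclidean and matrix norms are spectral.

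*Models.* A class $\Theta$ consists of logit maps $z_\theta:D\to\mathbb R^C$ with $\|z_\theta(x)\|\le B$. We write $\mathcal N_L$ for the class of all such maps computed by ReLU networks with $L$ hidden layers and $\prod_{l=1}^{L+1}\|W_l\|\le\Gamma$. Widths and biases are unrestricted. These maps are $\Gamma$-Lipschitz.

*Risk.* Put
$$\ell(z,\eta)=\ln\sum_{k}e^{z_k}-\langle\eta,z\rangle,\qquad R_D(\theta)=\frac1n\sum_{x\in D}\ell(z_\theta(x),\eta(x)).$$
The *gap* of $\theta$ is $R_D(\theta)-\inf_\Theta R_D$. Divided by $\ln C$, it is the loss in the accuracy measure of [1].

*Learners.* A learner knows $D,\Theta$ and $\lambda$. It annotates samples, possibly adaptively and at random, and outputs a member of $\Theta$.

### 3.2 An Overview of the Procedure

(1) *Covering.* Annotate a set $S$ and assign each $x\in D$ a center $\tau(x)\in S$. Let $a(x)$ be a known upper bound on $\|\eta(x)-\eta(\tau(x))\|$, and let $\bar a$ be its mean over $D$. With the default $a(x)=\lambda\|x-\tau(x)\|$, we have $\bar a\le\frac\lambda n\sum_iw_i\delta_i$ in the notation of (1).

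(2) *Auditing.* Annotate $m$ independent samples $X_1,\dots,X_m$, drawn with probabilities proportional to $a(x)$. Put $\xi(x)=(\eta(x)-\eta(\tau(x)))/a(x)$, so that $\|\xi(x)\|\le1$. If $\bar a=0$, no audit is needed.

(3) *Training.* Minimize
$$\widetilde R(\theta)=\frac1n\sum_{x\in D}\ell\big(z_\theta(x),\eta(\tau(x))\big)-\frac{\bar a}{m}\sum_{i=1}^m\langle\xi(X_i),z_\theta(X_i)\rangle .$$

If the minimization is inexact, its error is added to every gap bound below.

## 4 Accuracy Guarantees

We first give a bound for arbitrary classes, and then make it nearly sharp for two families of models.

### 4.1 The Product Bound

Define the Rademacher complexity
$$\mathfrak R_m=\sup_{x_i\in D,\ \|\xi_i\|\le1}\ \mathbb E_\sigma\sup_{\theta\in\Theta}\Big|\frac1m\sum_{i=1}^m\sigma_i\langle\xi_i,z_\theta(x_i)\rangle\Big|,$$
where the $\sigma_i$ are independent uniform signs.

**Theorem 1:** *For every cover and every $\beta\in(0,1)$, with probability at least $1-\beta$,*
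$$\sup_{\theta\in\Theta}|\widetilde R(\theta)-R_D(\theta)|\le\bar a\Big(2\mathfrak R_m+B\sqrt{2\ln(1/\beta)/m}\Big).\tag{2}$$
*The left side is always at most $2B\bar a$. The gap of a minimizer of $\widetilde R$ is at most twice the left side.* □

**Proof sketch:** The difference $\widetilde R-R_D$ is $\bar a$ times a centered empirical process (Appendix A). □

Thus the gap never exceeds four times (1), and it gains a further factor as the audit grows. The theorem also gives a stopping rule: accuracy slack $\zeta$ is certified when twice the right side of (2) is at most $\zeta\ln C$. This rule does not need the exact-fit hypothesis of [1, Corollary 4].

The randomness is necessary. From now on, let $v=(1,-1,0,\dots,0)/\sqrt2$ and $\eta_0=(\frac12,\frac12,0,\dots,0)$.

**Proposition 2:** *Let $\Theta$ consist of the constant logits $\pm Bv$. For every dataset and every deterministic learner, there is a $\lambda$-Lipschitz labeling on which the learner annotates a set $S$ and has gap $\frac{2B}n\sum_x\min\{\lambda\operatorname{dist}(x,S),\frac12\}$.* □

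**Proof:** Let $S$ be the set annotated when $\eta\equiv\eta_0$, and let $f=\min\{\lambda\operatorname{dist}(\cdot,S),\frac12\}$. The labelings $\eta_0\pm fv$ produce the same run. Under each of them the two risks differ by $\frac{2B}n\sum_xf(x)$, and they favor opposite models. □

### 4.2 Lipschitz Logits

**Corollary 3:** *Let the logits be $\Gamma$-Lipschitz. Suppose that for every $p\ge1$, the dataset is covered by $p$ balls centered in $D$ of radius $\Delta p^{-1/d}$, where $d>2$. Then $2m$ annotations give, with probability at least $1-\beta$, a gap of*
$$O_d\Big(\lambda\Gamma\Delta^2m^{-2/d}+\lambda B\Delta\sqrt{\ln(e/\beta)}\,m^{-1/2-1/d}\Big).\qquad□$$

By comparing volumes, every dataset of diameter at most $1$ in $\mathbb R^d$ has such covers with $\Delta=3$.

A single dimension need not describe a dataset, so we introduce a finer quantity. For nonempty $E\subseteq D$, let $\rho_p(E)$ be the least radius of a closed ball that is centered in $E$ and contains more than $|E|/p$ points of $E$. In particular, $\rho_1(E)=\infty$. Define
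$$\Phi_m(D)=\max_{\emptyset\ne E\subseteq D}\ \max_{p\in\{1,\dots,m\}}\ \frac{|E|}{n}\cdot\min\{\lambda\rho_m(E),1\}\cdot\min\{\Gamma\rho_p(E),B\}\cdot\sqrt{\frac pm}.$$
Intuitively, $m$ annotations cannot resolve the labels on $E$ below scale $\rho_m(E)$. A model can make about $p$ independent decisions at scale $\rho_p(E)$, and each decision receives about $m/p$ annotations.

**Theorem 4:** *Let $D$ be any dataset and $1\le m\le n$.*

*(a) Suppose that $\Phi_m(D)\le\epsilon$ with $0<\epsilon\le B$, and put $\Lambda=\lceil\log_2(4nB/\epsilon)\rceil$. One can select $O(m\Lambda^4)$ samples in randomized polynomial time, before seeing any label, with the following property. For every class with $\Gamma$-Lipschitz logits, minimizing a corrected objective gives gap $O(\epsilon\Lambda^5\sqrt{\ln(e/\beta)})$ with probability at least $1-\beta$.*

*(b) There is a class with $\Gamma$-Lipschitz logits for which every learner using at most $m/540$ annotations has expected gap $\Omega(\Phi_m(D)/\log^2(2n))$ on some $\lambda$-Lipschitz labeling.*

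*The implied constants are absolute.* □

**Proof sketch:** For (a), we peel off subsets whose covers are nearly optimal at all scales, and audit each subset. For (b), we hide random signs at the fine scale and let the model vote on them at the coarse scale (Appendix C). □

**Example 1:** On a regular grid in $\mathbb R^d$ of unit diameter with $n\ge m$ points, $\rho_m(D)=\Omega_d(m^{-1/d})$. Taking $E=D$ and $p=m$ gives $\Phi_m(D)=\Omega_d(\lambda\Gamma m^{-2/d})$ for large $m$. Hence the exponent in Corollary 3 is optimal. □

### 4.3 ReLU Networks

The proof of (1) uses the spectral norms only as a Lipschitz constant. At fixed depth they give more.

**Theorem 5:** *Fix $d\ge3$, $L\ge2$, $C\ge2$ and $\lambda,\Gamma,B>0$.*

*(a) For every $s\in(0,3/2)$ there is $c=c(d,L,s)$ with the following property. For every dataset in $\mathbb R^d$ of diameter at most $1$ and every $\Theta\subseteq\mathcal N_L$, an audited cover with at most $2m$ annotations has, with probability at least $1-\beta$, gap at most*
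$$c\lambda\Big(\Gamma m^{-(1+s)/d}+B\sqrt{\ln(e/\beta)}\,m^{-1/2-1/d}\Big).$$

*(b) For every $s>3/2$ and all sufficiently large $m$, there is a dataset in $\mathbb R^d$ of diameter at most $1$ on which every learner for $\Theta=\mathcal N_L$ using $m$ annotations has expected gap at least $\lambda\Gamma m^{-(1+s)/d}$ for some $\lambda$-Lipschitz labeling.*

*Hence the optimal worst-case expected gap for $\mathcal N_L$ is $m^{-5/(2d)+o(1)}$.* □

**Proof sketch:** On any finite set, a network is within $O(M^{-s/d})$ of a map with $M$ affine pieces. This bounds $\mathfrak R_m$, and the cover supplies another factor $m^{-1/d}$. Conversely, on a grid of side $N$, labels can hide signs of size $N^{-1}$, and networks can match them with logits of size $N^{-3/2}$ (Appendix D). □

**Practical concerns.** The certificates require a valid $\lambda$ and exact annotations. The constants in Theorem 5 depend on dimension and depth, and its lower bound uses growing width. For a small fixed architecture, a parameter-counting bound on $\mathfrak R_m$ may be better and can be inserted in (2). The hard class in Theorem 4(b) is not claimed to consist of fixed-depth networks.

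## 5 Conclusion

Auditing a cover turns a first-order certificate into a product of two errors. The result is nearly optimal on every dataset for the worst Lipschitz class, and has the optimal worst-case exponent for fixed-depth ReLU networks in dimension at least three. It remains open to (a) remove the logarithms in Theorem 4 and (b) find a dataset-by-dataset characterization for $\mathcal N_L$.

## References

[1] Y. Wu, S. Liu, Y. Chen, W. Fan. Selective annotation: Certified accuracy, minimal human cost. *Proc. ACM Manag. Data* 4(6), Article 390, 2026.

[2] O. Sener, S. Savarese. Active learning for convolutional neural networks: A core-set approach. *ICLR*, 2018.

[3] F. Equilbey. Does coverage explain core-set active learning? Mean, max, and the choice of distance. arXiv:2611.30450, 2026.

[4] S. Claici, A. Genevay, J. Solomon. Wasserstein measure coresets. arXiv:1805.07412, 2018.

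[5] R. Hajal, M. Besançon, J. Malick. Low-budget active learning through entropic optimal transport. arXiv:2610.01199, 2026.

[6] K. Axiotis et al. Data-efficient learning via clustering-based sensitivity sampling: Foundation models and beyond. arXiv:2402.17327, 2024.

[7] A. Angelopoulos et al. Prediction-powered inference. *Science* 382, 2023.

[8] T. Zrnic, E. Candès. Active statistical inference. *ICML*, 2024.

[9] S. Heinrich. Randomized approximation of Sobolev embeddings, III. *J. Complexity* 25, 2009.

[10] J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25, 2019.

[11] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

[12] G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233, 2022.

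[13] G. Bourdaud, Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* 97, 1991.

[14] P. Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Comment. Math. Univ. Carolin.* 33, 1992.

[15] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.

[16] L. Guth. A short proof of the multilinear Kakeya inequality. *Math. Proc. Cambridge Philos. Soc.* 158, 2015.

[17] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.

[18] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34, 2005.

[19] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69, 2004.

[20] B. Chazelle, J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica* 10, 1990.

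[21] J. Matoušek. Cutting hyperplane arrangements. *Discrete Comput. Geom.* 6, 1991.

## A Proof of Theorem 1

Since $\ell$ is affine in the label,
$$\widetilde R(\theta)-R_D(\theta)=\bar a\Big(\mathbb E\langle\xi(X_1),z_\theta(X_1)\rangle-\frac1m\sum_i\langle\xi(X_i),z_\theta(X_i)\rangle\Big).$$
Let $Z$ be the supremum over $\theta$ of the absolute value of the bracket. Each inner product lies in $[-B,B]$. Hence $Z\le2B$, and changing one $X_i$ changes $Z$ by at most $2B/m$. Symmetrization gives $\mathbb EZ\le2\mathfrak R_m$, and McDiarmid's inequality gives (2).

Finally, a minimizer $\hat\theta$ satisfies, for every $\theta$,
$$R_D(\hat\theta)\le\widetilde R(\hat\theta)+\bar aZ\le\widetilde R(\theta)+\bar aZ\le R_D(\theta)+2\bar aZ.\qquad□$$

The argument also applies to a subset of $D$ whose centers lie outside it.

## B Two Tools, and the Proof of Corollary 3

A *mixture* is a map $h=(\sqrt{\pi_1}z_1,\dots,\sqrt{\pi_T}z_T)$, where $\pi$ is a probability vector and each $z_t$ is $\pm z_\theta$ for some $\theta\in\Theta$. Mixtures are bounded by $B$, and mixtures of $\Gamma$-Lipschitz maps are $\Gamma$-Lipschitz. The *rank* of a map is the dimension of the span of its values.

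**Lemma 6:** *Let $x_1,\dots,x_q$ lie in $G\subseteq D$. Let $\xi_1,\dots,\xi_q$ be random vectors on a finite probability space, with $\mathbb E\langle\xi_i,\xi_{i'}\rangle=0$ for $i\ne i'$ and $\sum_i\mathbb E\|\xi_i\|^2\le V$. Let $K\ge1$. Suppose that for each $2^j\le q$, $j\ge0$, every mixture is uniformly within $e_j$ on $G$ of a map of rank at most $K2^j$. Then*
$$\mathbb E\sup_\theta\Big|\sum_i\langle\xi_i,z_\theta(x_i)\rangle\Big|\le4\sqrt{KV}\Big(B+\sum_{1\le2^j\le q}2^{j/2}e_j\Big).\qquad□$$

**Proof:** For each outcome $t$, of probability $\pi_t$, choose $z_t=\pm z_\theta$ attaining the supremum up to an arbitrarily small error. Let $h$ be the resulting mixture, and put $u_i=(\sqrt{\pi_t}\xi_i(t))_t$. The $u_i$ are orthogonal, and it suffices to bound $\sum_i\langle u_i,h(x_i)\rangle$. Discard any zero $u_i$.

Suppose the vectors $f(x_i)$ have norm at most $e$ and span a space of dimension at most $k$, with orthogonal projection $\Pi$. By the Cauchy–Schwarz and Bessel inequalities,
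$$\sum_i\langle u_i,f(x_i)\rangle\le e\sum_i\|\Pi u_i\|\le e\sqrt V\Big(\sum_i\frac{\|\Pi u_i\|^2}{\|u_i\|^2}\Big)^{1/2}\le e\sqrt{Vk}.$$

Let $h_j$ be the approximants and $J=\lfloor\log_2q\rfloor$, and put $h_{-1}=0$, $e_{-1}=B$. Apply this bound to each $h_j-h_{j-1}$ with $0\le j\le J$, which has rank at most $2K2^j$ and norm at most $e_j+e_{j-1}$. Apply it also to $h-h_J$, with $k=q<2^{J+1}$ and $e=e_J$. Summing proves the lemma. □

Suppose the logits are $\Gamma$-Lipschitz and that, for each $p=2^j\le m$, the set $G$ is covered by $Kp$ balls of radius $R_p$ centered in $D$. Approximate a mixture by its values at the centers, or by zero. Lemma 6 then bounds the Rademacher complexity on $G$:
$$\mathfrak R_m\le4\sqrt{K/m}\Big(B+\sum_{p=2^j\le m}\sqrt p\,\min\{\Gamma R_p,B\}\Big).\tag{3}$$

**Proof of Corollary 3:** Take $K=1$ and $R_p=\Delta p^{-1/d}$. Since $d>2$, (3) gives $\mathfrak R_m=O_d(B/\sqrt m+\Gamma\Delta m^{-1/d})$. Apply Theorem 1 to a cover with $m$ centers, for which $\bar a\le\lambda\Delta m^{-1/d}$. □

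Our lower bounds use labels determined by independent uniform signs $\sigma_b$, with each label depending on at most one sign. We give the learner that sign when it annotates the sample. By conditioning on its coins, we may assume that it is deterministic. A lower bound averaged over the signs then holds for some fixed labeling.

**Lemma 7:** *Let $O$ be the set of indices of revealed signs. (i) If $F$ is a function of the learner's observations, then $\mathbb E[\sigma_b\mathbf 1_{b\notin O}F]=0$. (ii) The variables $\sigma_b\mathbf 1_{b\in O}$ are pairwise orthogonal.* □

**Proof:** Flipping $\sigma_b$ does not change the run before $b$ is revealed. It therefore preserves the event $b\notin O$ and the observations on that event, which gives (i). It also preserves $\sigma_{b'}$ and the event that both signs are revealed with $b$ second. Splitting according to the order of revelation gives (ii). □

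## C Proof of Theorem 4

### C.1 Upper bound

To *extract* from a set at radius $r$ and threshold $t$, repeat the following while possible: find a ball of radius $r$, centered in the current set, that contains more than $t$ of its points, and remove those points as a cluster. In the remainder, every such ball contains at most $t$ points.

Put $J=\lceil\log_2(B/\epsilon)\rceil$ and $r_j=2^j\epsilon/(\lambda B)$. Then $J+2\le\Lambda$, and at most $\Lambda$ powers of two lie in $[1,m]$. We proceed in rounds. Let $F$ be the set of points not yet handled.

*(1) The label scale.* Extract from $F$ successively at radii $r_0,\dots,r_J$, with threshold $t=|F|/(2\Lambda^2m)$. This creates at most $2\Lambda^2m$ clusters. Let $F_j$ be the set removed at radius $r_j$, and let $F_{J+1}$ be the remainder. Let $G=F_j$ be the largest of these sets, so that $|G|\ge|F|/\Lambda$.

If $j\le J$, annotate the cluster centers of $G$ and put $a_G=\lambda r_j$. If $j=J+1$, use any one point as center and put $a_G=\sqrt2$. In both cases $a_G$ bounds the copying error on $G$.

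Suppose $j\ge1$, and let $E\subseteq G$ have $|E|\ge|G|/(2\Lambda)$. Balls of radius $r_{j-1}$ centered in $E$ contain at most $t\le|E|/m$ of its points. Hence
$$\min\{\lambda\rho_m(E),1\}\ge\min\{\lambda r_{j-1},1\}\ge a_G/2.\tag{4}$$

*(2) The model scales.* For each power of two $p\le m$, run a separate extraction on $G$ with threshold $|G|/(2\Lambda p)$. Let $R_p$ be the least pairwise distance in $G$, possibly zero, at which it leaves fewer than $|G|/(2\Lambda)$ points. The diameter of $G$ qualifies, so $R_p$ exists. Delete all these remainders from $G$ to obtain $G'$. Then $|G'|\ge|G|/2$, and $G'$ is covered by $2\Lambda p$ balls of radius $R_p$ for every $p$.

If $R_p>0$, extraction at the preceding distance leaves a set $E$ with $|E|\ge|G|/(2\Lambda)$. Its balls of that radius contain at most $|G|/(2\Lambda p)\le|E|/p$ points. Since $\rho_p(E)$ is a pairwise distance or $\infty$, we get $\rho_p(E)\ge R_p$. For $j\ge1$, (4) and $\Phi_m(D)\le\epsilon$ therefore give
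$$\frac{|G|}n\,a_G\min\{\Gamma R_p,B\}\sqrt{\frac pm}\le4\Lambda\epsilon,\qquad\frac{|G|}n\,\frac{a_GB}{\sqrt m}\le2\epsilon.\tag{5}$$
The first inequality is trivial when $R_p=0$. The second uses $E=G$ and $p=1$.

*(3) The audit.* Audit $G'$ with $m$ samples and $a(x)=a_G$, and remove $G'$ from $F$. Each round removes at least a $1/(2\Lambda)$ fraction of $F$, so there are at most $2\Lambda^2$ rounds. The total number of annotations is $O(m\Lambda^4)$.

The final objective is the sum of the corrected objectives of the sets $G'$, weighted by $|G'|/n$. A round with $j=0$ contributes error at most $2Ba_G=2\epsilon$. For any other round, combine (2), (3) with $K=2\Lambda$, and (5). Its error is
$$O\big(\epsilon\Lambda^{5/2}+\epsilon\sqrt{\ln(2\Lambda^2/\beta)}\big)$$
except with probability $\beta/(2\Lambda^2)$. Summing over the rounds proves (a). □

### C.2 Lower bound

We use the padded decomposition theorem [18, 19]. There is $H=O(\log 2n)$, $H\ge1$, with the following property. For each $r>0$, every $n$-point metric space has a random partition into parts of diameter less than $r$ in which each fixed point is *padded* with probability at least $3/4$. Here padded means at distance at least $r/H$ from the complement of its part. For $r=\infty$ we use the trivial partition.

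Assume $\Phi_m(D)>0$, and let $E,p$ attain it. Put $e=|E|$, $r=\rho_m(E)$ and $R=\rho_p(E)\ge r$. Fix partitions of $D$ at scales $r$ and $R$ such that a set $E'$ of at least $e/2$ points of $E$ is padded in both. The *weight* of a set is its number of points in $E'$. By the definition of $\rho$, each part $Q$ at scale $R$ has weight at most $e/p$. Each part $A$ of the common refinement has weight at most $e/m$.

*(1) Bumps.* Define
$$\varphi_A(x)=\tfrac12\min\{\lambda\operatorname{dist}(x,D\setminus A),1\},\qquad\psi_Q(x)=\min\{\tfrac12\Gamma\operatorname{dist}(x,D\setminus Q),B\}.$$
These vanish outside $A$ and $Q$, respectively. Combinations of the $\varphi_A$ with coefficients in $[-1,1]$ are $\lambda$-Lipschitz, and such combinations of the $\psi_Q$ are $\Gamma$-Lipschitz. For $x\in E'\cap A$ and $A\subseteq Q$,
$$\varphi_A(x)\psi_Q(x)\ge u:=\frac{\min\{\lambda r,1\}\min\{\Gamma R,B\}}{4H^2}.$$

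*(2) Groups and blocks.* Merge the parts $Q$ greedily, closing a *group* once its weight reaches $e/(4p)$. Each group weighs less than $5e/(4p)$, and the unused weight is less than $e/4$. So there are $k\ge p/5$ groups.

Within each group, merge the parts $A$ greedily, closing a *block* once its weight reaches $e/(8m)$. Each block weighs less than $9e/(8m)$, and the unused weight is less than $e/(8p)$. So we can keep $q=\lceil m/(9p)\rceil$ blocks per group. Note that $kq\ge m/45$.

Let $\psi_g$ and $\varphi_b$ be the sums of the bumps in group $g$ and block $b$. Scale each $\varphi_b$ down so that, for $b$ in $g$,
$$\frac1n\sum_x\varphi_b(x)\psi_g(x)=\alpha:=\frac{ue}{8mn}.$$

*(3) The hard problem.* Take the models $z_s=\sum_gs_g\psi_gv$ for $s\in\{\pm1\}^k$, and the labels $\eta=\eta_0+\sum_b\sigma_b\varphi_bv$. The log-sum-exp term does not depend on $s$, and $\langle\eta_0,v\rangle=0$. Thus
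$$R_D(z_s)=\text{const}-\alpha\sum_gs_gY_g,\qquad Y_g=\sum_{b\in g}\sigma_b.$$
Hölder's inequality and $\mathbb EY_g^4\le3q^2$ give $\mathbb E|Y_g|\ge\sqrt{q/3}$.

By Lemma 7, the learner's output satisfies $\mathbb E\hat s_gY_g\le(\mathbb E|O\cap g|)^{1/2}$. Since $|O|\le m/540\le kq/12$, these terms sum to at most $k\sqrt{q/12}$. The expected gap is therefore at least
$$\alpha k\big(\sqrt{q/3}-\sqrt{q/12}\big)=\alpha k\sqrt{q/12}=\Omega\Big(\frac{ue}n\sqrt{\frac pm}\Big)=\Omega\big(\Phi_m(D)/H^2\big).\qquad□$$

## D Proof of Theorem 5

Write $g^+=\max\{g,0\}$, applied coordinatewise, and $\|f\|_P=\max_{x\in P}\|f(x)\|$. Constants $c_d$ depend only on $d$ and may change between occurrences.

### D.1 Piecewise affine approximation

For a finite set $P\subset\mathbb R^d$ and a real function $g$, let $\operatorname{osc}_Pg=\max_Pg-\min_Pg$. Define
$$\omega_P(g)=\big(\operatorname{osc}_Pg-\min_P|g|\big)^+,$$
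and for a vector-valued map $a=(a_j)$ put $\omega_P(a)=(\sum_j\omega_P(a_j)^2)^{1/2}$.

Choose a simplex of maximum volume in the affine hull of $P$, with vertices in $P$. By Cramer's rule, all points of $P$ have barycentric coordinates in $[-1,1]$. We need two facts about affine maps $a,a'$.

**(F1)** *On $P$, the map $a^+$ is within $2\omega_P(a)$ of an affine map.* If $a_j$ does not change sign, then $a_j^+$ is affine on $P$. Otherwise $\min_P|a_j|\le\frac12\operatorname{osc}_Pa_j$, so $a_j^+\le\operatorname{osc}_Pa_j\le2\omega_P(a_j)$, and we replace it by zero.

**(F2)** *We have $\omega_P(a')\le\omega_P(a)+3(d+1)\|a-a'\|_P$.* For each coordinate, $\omega_P$ changes by at most $3\max_P|a_j-a_j'|$. By the barycentric bound, the square of this maximum is at most $d+1$ times the sum of $(a_j-a_j')^2$ over the vertices. Now sum over $j$ and use Minkowski's inequality.

We also use the weighted cutting lemma [20, 21]. Given finitely many weighted hyperplanes in $\mathbb R^d$ and $r\ge1$, the space can be covered by $c_dr^d$ closed, possibly unbounded simplices. The interior of each is met by hyperplanes carrying at most a $1/r$ fraction of the total weight.

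**Lemma 8:** *For each integer $N\ge2d$, finite set $P$ and affine map $a$, there is a partition of $P$ into at most $c_dN^d$ parts $P'$ with $\omega_{P'}(a)\le\kappa\,\omega_P(a)$, where $\kappa=c_d\sqrt{\ln N}\,N^{-3/2}$.* □

**Proof:** Work in the affine hull of $P$, of dimension $d'\le d$. The case $d'=0$ is trivial. Use $d'$ of the barycentric coordinates. Then $P\subseteq[-1,1]^{d'}$, and every partial derivative of $a_j$ is bounded by $o_j=\operatorname{osc}_Pa_j$.

Call $j$ *active* if $o_j>0$ and $\min_P|a_j|\le o_j/2$. Then $U=\sum_{j\text{ active}}o_j^2\le4\omega_P(a)^2$. Put $I=\lceil2\log_2N\rceil$, and assign weights as follows.

- For active $j$ and $0\le i\le I$, the two hyperplanes $a_j=\pm2^{-i}o_j$ each get weight $o_j^2/(2(I+1)U)$.
- The $d'(2N+1)$ grid hyperplanes of spacing $1/N$ in $[-1,1]^{d'}$ share total weight $1$ equally.

Apply the cutting lemma with $r=8dN$, and assign each point of $P$ to a simplex containing it. Each interior meets weight at most $1/(4dN)$, and hence meets no grid hyperplane. So every part $P'$ has $\operatorname{osc}_{P'}a_j\le do_j/N$. In particular, $\omega_{P'}(a_j)=0$ for inactive $j$.

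The active $j$ with a hyperplane meeting the interior satisfy $\sum o_j^2\le(I+1)U/(2dN)$. They contribute at most $d(I+1)U/(2N^3)$ to $\omega_{P'}(a)^2$.

For any other active $j$, the values of $a_j$ on $P'$ lie between consecutive levels, or beyond an outermost level. Unless they lie in $[-2^{-I}o_j,2^{-I}o_j]$, their oscillation is at most $\min_{P'}|a_j|$, so $\omega_{P'}(a_j)=0$. These coordinates therefore contribute at most $4\cdot4^{-I}U\le4U/N^4$. Adding the two contributions proves the lemma. □

**Lemma 9:** *For $0<s<3/2$ there is $c=c(d,L,s)$ with the following property. Let $h$ be a ReLU network with $L$ hidden layers, any output dimension and spectral product at most $\Gamma$. For every $M\ge1$, every finite $P\subset\mathbb R^d$ of diameter at most $1$ has a partition into at most $M$ parts, on each of which $h$ is within $c\Gamma M^{-s/d}$ of an affine map.* □

**Proof:** Let $Q\ge2$ be the bound on the number of parts in Lemma 8. Since $s<3/2$, we can fix $N$ so large that $\kappa\le1/3$ and $(6d+7)\kappa\le Q^{-s/d}$.

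By homogeneity, assume that $\|W_l\|\le1$ for $l\le L$ and $\|W_{L+1}\|\le\Gamma$. Multiply the preactivations of hidden layer $l$ by $\kappa^{l-1}$, and stack them into one vector $y(x)$. Then
$$y=Ax+b+Ty^+,\qquad\|A\|\le1,\quad\|T\|\le\kappa,$$
because $T$ is block subdiagonal with blocks $\kappa W_{l+1}$. The output $h$ is an affine function of $y^+$ whose linear part has norm at most $\Gamma\kappa^{1-L}$.

Call a set $X$ *$\mu$-good* if some affine $a$ satisfies $\omega_X(a)\le\mu$ and $\|y-a\|_X\le\kappa\mu$. The map $y$ is $1/(1-\kappa)$-Lipschitz, so a constant $a$ shows that $P$ is $(2/\kappa)$-good.

Split a $\mu$-good set by Lemma 8. On each part $X'$ we have $\omega_{X'}(a)\le\kappa\mu$. By (F1), $y^+$ is within $3\kappa\mu$ of an affine map $f$ there. Put $a'=Ax+b+Tf$. Then
$$\|y-a'\|_{X'}\le3\kappa^2\mu,\qquad\|a-a'\|_{X'}\le2\kappa\mu.$$
By (F2), $\omega_{X'}(a')\le(6d+7)\kappa\mu$. Hence $X'$ is $(6d+7)\kappa\mu$-good.

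After $\lfloor\log_QM\rfloor$ steps there are at most $M$ parts, each $\mu$-good with $\mu=(2/\kappa)(Q/M)^{s/d}$. On each part, (F1) puts $y^+$ within $3\mu$ of an affine map. So $h$ is within $3\mu\Gamma\kappa^{1-L}$ of one. □

### D.2 Upper bound

A mixture of members of $\mathcal N_L$ is again a network with $L$ hidden layers and spectral product at most $\Gamma$. To see this, normalize each member as in Lemma 9. Stack the first layers, multiplying the first layer and all biases of member $t$ by $\sqrt{\pi_t}$, and make the later layers block diagonal.

A map with $2^j$ affine pieces has rank at most $(d+1)2^j$. Since $s<3/2\le d/2$, Lemmas 6 and 9 give, for $q$ points and $\xi_i,V$ as in Lemma 6,
$$\mathbb E\sup_{\theta\in\mathcal N_L}\Big|\sum_i\langle\xi_i,z_\theta(x_i)\rangle\Big|\le c\sqrt V\big(B+\Gamma q^{1/2-s/d}\big).\tag{6}$$
Taking $q=V=m$ yields $\mathfrak R_m\le c(B/\sqrt m+\Gamma m^{-s/d})$. A cover with $m$ centers has $\bar a\le3\lambda m^{-1/d}$, so Theorem 1 proves (a). Integrating over $\beta$ gives the same rate in expectation. □

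### D.3 Lower bound

Let $D_N=(N\sqrt d)^{-1}\{0,\dots,N-1\}^d$. It has $n=N^d$ points and diameter at most $1$.

**Lemma 10:** *Every sign pattern on $D_N$ is computed by a ReLU network with two hidden layers and spectral product at most $c_dN^{3/2}$.* □

**Proof:** By rescaling the input, it suffices to obtain product $c_d\sqrt N$ on the integer grid $\{0,\dots,N-1\}^d$.

*(1) Separating the points.* Let $w=(1,w')$ with $w'$ uniform in $[0,1]^{d-1}$, and let $b$ be independent and uniform in $[-1,dN]$. For real coefficients $y=(y_t)$ indexed by the grid, put $F_w(b)=\sum_ty_t(w\cdot t-b)^+$. Its second difference with step $1/4$ is
$$G_w(b)=\sum_ty_t\big(\tfrac14-|w\cdot t-b|\big)^+,$$
and $\|G_w\|_{L^2(\mathbb R)}\le4\|F_w\|_{L^2[-1,dN]}$.

The Fourier transform of $G_w$ at $\nu$ is $\frac1{16}\big(\frac{\sin(\nu/8)}{\nu/8}\big)^2\hat y(\nu w)$, where $\hat y(\chi)=\sum_ty_te^{-i\chi\cdot t}$. The multiplier is bounded below for $\nu\in[2\pi,4\pi]$. On this range, the substitution $\chi=\nu w$ has Jacobian at most $(4\pi)^{d-1}$ and covers $[2\pi,4\pi]\times[0,2\pi]^{d-1}$, a full period of $\hat y$. The Plancherel and Parseval identities therefore give
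$$\mathbb E_{w,b}F_w(b)^2\ge\|y\|^2/(c_dN).$$

By Carathéodory's theorem, some finitely supported distribution $(\pi_j,w_j,b_j)$ has the same second moments of the features $(w\cdot t-b)^+$. Take the first hidden layer to be $h(t)=(\sqrt{\pi_j}(w_j\cdot t-b_j)^+)_j$. Its weight matrix has norm at most $\sqrt d$, and $\|\sum_ty_th(t)\|^2\ge\|y\|^2/(c_dN)$ for all $y$. Hence a linear map $U$ of norm at most $\sqrt{c_dN}$ sends each $h(t)$ to the basis vector $\mathbf e_t$.

*(2) Reading the signs.* Pad the dimension to a power of two $M$. Let $H$ be an orthogonal Hadamard matrix, with entries $\pm M^{-1/2}$. Let $\Pi_\pm$ project onto the coordinates of each sign. The function
$$M^{-1/2}\big(\|H\Pi_+Uh(t)\|_1-\|H\Pi_-Uh(t)\|_1\big)$$
equals the prescribed sign at $t$. Since $|g|=g^++(-g)^+$, it is computed by a second hidden layer of norm at most $\sqrt2\|U\|$ and an output layer of norm $2$. □

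Fix $t>0$ and put $N=\lceil m^{(1+t)/d}\rceil$. On $D_N$ take the labels
$$\eta(x)=\mathbf 1/C+\alpha\sigma_xv,\qquad\alpha=\lambda/(2N\sqrt d).$$
They are $\lambda$-Lipschitz, and they lie in $\Delta^C$ for large $m$. The risk is
$$R_D(z)=\frac1n\sum_x\Psi(z(x))-\frac\alpha n\sum_x\sigma_x\langle v,z(x)\rangle,\qquad\Psi(z)=\ln\sum_ke^{z_k}-\frac1C\sum_kz_k.$$
Jensen's inequality gives $\Psi\ge\ln C$. Also $\Psi(gv)\le\ln C+g^2$ for $|g|\le1$.

*(1) The best model.* Put $\gamma=\Gamma/(c_dN^{3/2})$, with the constant of Lemma 10. For large $m$ we have $\gamma\le\min\{1,B,\alpha/2\}$. Lemma 10, padded with identity layers, shows that $z(x)=\gamma\sigma_xv$ belongs to $\mathcal N_L$. Hence
$$\inf_{\mathcal N_L}R_D\le\ln C+\gamma^2-\alpha\gamma\le\ln C-\alpha\gamma/2.$$

*(2) The learner.* By Lemma 7, unrevealed signs contribute nothing in expectation, and the vectors $\xi_x=\mathbf 1_{x\in O}\sigma_xv$ are orthogonal with $V=m$. For every $s'\in(0,3/2)$, (6) with $q=n$ gives
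$$\mathbb ER_D(\hat z)\ge\ln C-c\,\alpha(B+\Gamma)\sqrt{m/n}\;n^{-s'/d}.$$
Here $\sqrt{m/n}\le n^{-t/(2+2t)}$. Choose $s'$ so that $s'/d+t/(2+2t)>3/(2d)$. The subtracted term is then $o(\alpha\gamma)$.

For large $m$, the expected gap is thus at least $\alpha\gamma/4=\Omega_d(\lambda\Gamma m^{-5(1+t)/(2d)})$. Given $s>3/2$, choosing $t$ with $5(1+t)/2<1+s$ proves (b). □
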